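# The Optimal HSS Parameter for Certain Two-by-Two Block Matrices: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For 2-by-2 block matrices with diagonal blocks $\lambda_1I,\lambda_2I$, where $\lambda_1>\lambda_2>0$, and off-diagonal blocks $E,-E^*$, where $E\ne0$, Bai, Golub and Li listed equations for the optimal parameter of the Hermitian/skew-Hermitian splitting (HSS) iteration. A real 2-by-2 example shows that their theorem is false as stated. After one equation is replaced by another, the theorem holds under the original hypotheses and has a short proof. For fixed $\lambda_1,\lambda_2$, the original statement is shown to hold for all $E$ if and only if $\lambda_1/\lambda_2\le2+\sqrt5$.

**Keywords:** HSS iteration, block matrix, spectral radius, optimal iteration parameter.

**AMS(MOS) Subject Classifications:** 65F10, 65F50.

## 1 Introduction

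Consider the system of linear equations

$$Ax=f,\qquad A=\begin{bmatrix}\lambda_1I_r&E\\-E^*&\lambda_2I_s\end{bmatrix},\qquad \lambda_1>\lambda_2>0,\quad 0\ne E\in\mathbb C^{r\times s}.\tag{1.1}$$

The HSS iteration of Bai, Golub and Ng [2] converges for every value of its parameter $\alpha>0$, and $\alpha=\sqrt{\lambda_1\lambda_2}$ minimizes their upper bound on the convergence factor. For related saddle-point problems, the choice of $\alpha$ was studied in [3, 4]. For (1.1), the main theorem of Bai, Golub and Li [1, Theorem 4.1] asserts that the convergence factor itself is minimized at a root of one of several explicit equations. Their argument introduces an auxiliary objective function, examines a sextic and its first three derivatives, and treats four cases for the block sizes, one of them through seven alternatives. We know of no other proof and of no earlier correction.

That theorem cannot be proved as stated, because it is false (Example 3.2). We prove the following in its place.

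* With one equation exchanged, the theorem holds for every matrix (1.1) and every minimizer (Theorem 4.1). The proof sets one derivative equal to zero and then reduces the block problem to a single 2-by-2 matrix.
* The original statement is true when $\lambda_1/\lambda_2\le2+\sqrt5$, even with one of its equations deleted. For each larger ratio it fails for some $E$ (Theorem 5.1).

The reduction by singular values appears in [3] and [1]. The trace and determinant formulas and the comparisons between blocks are from [1], and the norm bound is from [2]. All of these are proved again below. What shortens the argument is to work with the eigenvalues $z$ directly, through the substitution $w=(1-z)/(1+z)$ familiar from stability theory. The radical in the eigenvalue formula then never has to be differentiated.

Throughout, $q_1\ge\cdots\ge q_k>0$ are the nonzero singular values of $E$, and

$$p=\lambda_1\lambda_2,\qquad \tau=\lambda_1+\lambda_2,\qquad \kappa=\lambda_1/\lambda_2.$$

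## 2 The HSS Iteration

Put $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. One HSS step solves a system with $\alpha I+H$ and then a system with $\alpha I+S$. It multiplies the error by

$$\mathcal M(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S).$$

Let $\rho(\alpha)$ be the spectral radius of this matrix. We call $\alpha^*$ *optimal* if it minimizes $\rho$ on $(0,\infty)$. Conjugation by $\alpha I+S$ turns $\mathcal M(\alpha)$ into

$$(\alpha I-H)(\alpha I+H)^{-1}\cdot(\alpha I-S)(\alpha I+S)^{-1}.\tag{2.1}$$

The second factor is unitary. The first is diagonal, with entries

$$a_1=\frac{\alpha-\lambda_1}{\alpha+\lambda_1}\quad\text{and}\quad a_2=\frac{\alpha-\lambda_2}{\alpha+\lambda_2},\qquad -1<a_1<a_2<1.$$

The assertion of [1, Theorem 4.1] is that $\rho$ attains its minimum at a root of one of

$$(\alpha-\sqrt p)(\alpha-\sqrt{q_1q_k})=0,\tag{2.2}$$

$$(\alpha^2+q^2)^2(\alpha^2-\lambda_1^2)(\alpha^2-\lambda_2^2)=(\alpha^2-q^2)^2(\alpha^2-p)^2,\tag{2.3}$$

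$$(\alpha^2+q^2)^2(\lambda_1^2-\alpha^2)(\alpha^2-\lambda_2^2)=(\alpha^2-q^2)^2(\alpha^2-p)^2,\tag{2.4}$$

where $q=q_1$ or $q=q_k$. For real 2-by-2 matrices, [1, Theorem 3.2] asserts that (2.3) and (2.4) suffice. We shall replace (2.4) by

$$4(p+q^2)(\alpha^4-pq^2)^2=\tau^2(\alpha^2-q^2)(\alpha^6+3q^2\alpha^4-3pq^2\alpha^2-pq^4).\tag{2.5}$$

Like (2.4), this equation has degree at most four in $\alpha^2$. It is never an identity, since only its right side has an $\alpha^6$ term. Nor is (2.3), which fails at $\alpha=\sqrt p$. So the list of candidates remains finite.

## 3 The Real Two-By-Two Case

For $q>0$, let $\mathcal M_q(\alpha)$ be the iteration matrix of $\begin{bmatrix}\lambda_1&q\\-q&\lambda_2\end{bmatrix}$, and let $\rho_q(\alpha)$ be its spectral radius. Here (2.1) is $\operatorname{diag}(a_1,a_2)$ times a rotation with cosine $c_q=(\alpha^2-q^2)/(\alpha^2+q^2)$. Hence the trace and determinant of $\mathcal M_q(\alpha)$ are

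$$t_q=(a_1+a_2)c_q=\frac{2(\alpha^2-p)(\alpha^2-q^2)}{(\alpha^2+\tau\alpha+p)(\alpha^2+q^2)},\qquad \psi=a_1a_2=\frac{\alpha+p/\alpha-\tau}{\alpha+p/\alpha+\tau},\tag{3.1}$$

and

$$\min\{|a_1|,|a_2|\}\le\sqrt{|\psi|}\le\rho_q\le\max\{|a_1|,|a_2|\}<1.\tag{3.2}$$

The function $\psi$ decreases strictly on $(0,\sqrt p\,]$, increases strictly on $[\sqrt p,\infty)$, and tends to $1$ at both ends. Equations (2.3) and (2.4) say that $t_q^2=4\psi$ and $t_q^2=-4\psi$, respectively.

For $-1<z<1$, put $w=(1-z)/(1+z)>0$ and

$$F(\alpha,w)=(\alpha^4+pq^2)\,w^2-\tau\alpha(\alpha^2+q^2)\,w+(p+q^2)\,\alpha^2.$$

Substituting (3.1) and $z=(1-w)/(1+w)$ into the characteristic polynomial gives

$$z^2-t_qz+\psi=\frac{4F(\alpha,w)}{(1+w)^2(\alpha^2+\tau\alpha+p)(\alpha^2+q^2)}.\tag{3.3}$$

Thus $F(\alpha,w)$ has the sign of $\det(zI-\mathcal M_q(\alpha))$. Also,

$$\alpha^3\frac{\partial}{\partial\alpha}\,\frac{F(\alpha,w)}{\alpha^2}=w\left[2w(\alpha^4-pq^2)-\tau\alpha(\alpha^2-q^2)\right].\tag{3.4}$$

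**Theorem 3.1.** *Let $\lambda_1>\lambda_2>0$ and $q>0$. Every local minimizer of $\rho_q$ on $(0,\infty)$ equals $\sqrt p$ or $q$, or is a root of (2.3) or (2.5).*

*Proof.* Let $\alpha^*$ be a local minimizer other than $\sqrt p$, $q$ and the roots of (2.3). Then $\mathcal M_q(\alpha^*)$ has nonzero trace and distinct eigenvalues. If they were nonreal, then $\rho_q=\sqrt\psi$ near $\alpha^*$, and this function is strictly monotone there. So they are real and have different moduli.

Consequently $\rho_q(\alpha)=|z(\alpha)|$ near $\alpha^*$, where $z(\alpha)$ is a simple nonzero real eigenvalue. It depends smoothly on $\alpha$ and is stationary at $\alpha^*$, and the same is true of the corresponding $w(\alpha)$. Differentiating $\alpha^{-2}F(\alpha,w(\alpha))=0$ and using (3.4), we find that at $\alpha=\alpha^*$

$$2w(\alpha^4-pq^2)=\tau\alpha(\alpha^2-q^2).$$

Multiply $F=0$ by $4(\alpha^4-pq^2)^2/\alpha^2$ and use this relation to eliminate $w$:

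$$\tau^2(\alpha^2-q^2)^2(\alpha^4+pq^2)-2\tau^2(\alpha^4-q^4)(\alpha^4-pq^2)+4(p+q^2)(\alpha^4-pq^2)^2=0.$$

This is (2.5). $\square$

The next example shows that (2.5) is needed.

**Example 3.2.** Take

$$\lambda_1=\frac{7+\sqrt{33}}2,\qquad\lambda_2=\frac{7-\sqrt{33}}2,\qquad q=\frac9{\sqrt{11}},$$

so that $\tau=7$ and $p=4$. At $\alpha=3$, (3.1) gives $t_q=1/34$ and $\psi=-4/17$. The eigenvalues are $1/2$ and $-8/17$, so $\rho_q(3)=1/2$.

Every other parameter is worse. Indeed, $z=1/2$ corresponds to $w=1/3$, and

$$99\,F(\alpha,1/3)=(\alpha-3)^2(11\alpha^2-165\alpha+36).$$

The last factor is negative at $1/4$ and at $14$, hence between them. For $\alpha\in[1/4,14]$ with $\alpha\ne3$, (3.3) therefore gives a real eigenvalue greater than $1/2$. For $\alpha\notin[1/4,14]$ we have $\alpha+4/\alpha>14$, so $\rho_q^2\ge\psi>1/3$.

Thus $\alpha^*=3$ is the only optimal parameter. It differs from $\sqrt p=2$ and from $q$. It satisfies neither (2.3) nor (2.4), because $t_q^2=1/1156$ while $4|\psi|=16/17$. **Hence Theorems 3.2 and 4.1 of [1] are both false as stated.**

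**Remark 3.3.** The argument in [1] minimizes the lower bound $\max\{t_q^2/4,|\psi|\}$ for $\rho_q^2$. It then infers from $t_q^2=4|\psi|$ that the two eigenvalues have equal moduli, so that the bound is attained. This inference, made just after equation (3.2) of [1], fails when $\psi<0$. The moduli are then $(\sqrt2\pm1)\sqrt{|\psi|}$.

## 4 Two-By-Two Block Matrices

We can now prove the corrected theorem.

**Theorem 4.1.** *Let $A$ be as in (1.1), with $\lambda_1>\lambda_2>0$, and let $q_1\ge\cdots\ge q_k$ be the nonzero singular values of $E\neq0$. Then an optimal parameter exists. Every optimal parameter is a root of (2.2), or a root of (2.3) or (2.5) with $q=q_1$ or $q=q_k$.*

*Proof.* A singular value decomposition of $E$, followed by a permutation, shows that $\mathcal M(\alpha)$ is unitarily similar to

$$\mathcal M_{q_1}(\alpha)\oplus\cdots\oplus\mathcal M_{q_k}(\alpha)\oplus a_1I_{r-k}\oplus a_2I_{s-k}.\tag{4.1}$$

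By (3.2), the continuous function $\rho$ is less than $1$ and tends to $1$ at $0$ and at $\infty$. So it attains its minimum.

Let $\alpha^*$ be optimal and not a root of (2.2). Let $J$ be the component of $(0,\infty)\setminus\{\sqrt p,\sqrt{q_1q_k}\}$ containing it. Put $q=q_1$ if $J$ lies to the left of $\sqrt{q_1q_k}$, and $q=q_k$ otherwise. Then $q\notin J$. We claim that

$$\rho=\rho_q\quad\text{throughout }J.\tag{4.2}$$

The 2-by-2 blocks in (4.1) share the determinant $\psi$. By the quadratic formula, the spectral radius of a real 2-by-2 matrix with given determinant is a nondecreasing function of the modulus of its trace. On $J$, the number $|c_{q_j}|=\tanh|\log(\alpha/q_j)|$ is largest for $q_j=q$. Hence $\max_j\rho_{q_j}=\rho_q$ there.

The larger of $|a_1|,|a_2|$ is $-a_1$ to the left of $\sqrt p$ and $a_2$ to the right, so it is strictly monotone on $J$. If its scalar block were present in (4.1), then by (3.2) it would equal $\rho$ throughout $J$, and $\alpha^*$ would not be optimal. The smaller of $|a_1|,|a_2|$ is at most $\rho_q$, again by (3.2). This proves (4.2), and Theorem 3.1 completes the proof. $\square$

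**Remark 4.2.** The equations (2.2)–(2.4) do locate the minimizers of the auxiliary function

$$\Omega=\max\{t_{q_1}^2/4,\ t_{q_k}^2/4,\ |\psi|\}$$

used in [1], and this also has a short proof. With $x_i=\frac12\log(\alpha/\lambda_i)$,

$$\psi=\tanh x_1\tanh x_2,\qquad t_q=\frac{\sinh(x_1+x_2)}{\cosh x_1\cosh x_2}\,\tanh\log(\alpha/q).$$

The functions $\log|\tanh|$, $\log|\sinh|$ and $-\log\cosh$ are strictly concave on each interval where they are finite. Taking $\log\alpha$ as the variable, we see that neither $|\psi|$ nor $t_q^2$ has a local minimum with positive value. So at a minimizer of $\Omega$, either $t_{q_j}^2=4|\psi|$ for $j=1$ or $k$, or else $q_1\ne q_k$ and $t_{q_1}^2=t_{q_k}^2$. The first alternative is (2.3) or (2.4), and the second is (2.2).

## 5 The Range of Validity of the Original Statement

It remains to decide for which $\lambda_1,\lambda_2$ the new equation can be omitted.

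**Theorem 5.1.** *Let $\lambda_1>\lambda_2>0$.*

*(a) If $\kappa\le2+\sqrt5$, then for all $r,s$ and all $E\ne0$, every optimal parameter is a root of (2.2), or of (2.3) with $q=q_1$ or $q=q_k$. In particular, the conclusion of [1, Theorem 4.1] holds.*

*(b) If $\kappa>2+\sqrt5$, $r=s=1$, and $E=[q]$ with $q>\sqrt p$ sufficiently close to $\sqrt p$, then no optimal parameter satisfies any of (2.2)–(2.4).*

Both parts use the following observation.

**Lemma 5.2.** *Suppose $\mathcal M_q(\alpha_0)$ has real eigenvalues $z'<z$, and let $w=(1-z)/(1+z)$. If $t_q(\alpha)>0$ and $F(\alpha,w)>0$ immediately to the right of $\alpha_0$, then $\rho_q(\alpha)<z$ immediately to the right of $\alpha_0$.*

*Proof.* Near $\alpha_0$ the eigenvalues remain real, and the smaller remains below $z$. Where $F>0$, (3.3) puts the larger below $z$ as well. Where the trace is positive, the larger is the spectral radius. $\square$

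*Proof of Theorem 5.1(a).* Suppose an optimal $\alpha^*$ satisfies none of the stated equations. We show that $\kappa>2+\sqrt5$.

Multiplying $\alpha,\lambda_i,q_j$ by a common positive constant leaves $a_i$ and $c_{q_j}$ unchanged. Replacing $\alpha,\lambda_i,q_j$ by their reciprocals changes only the signs of $a_i$ and $c_{q_j}$. After relabelling, both operations preserve $\rho$, $\kappa$, (2.2) and (2.3). So we may assume that $\alpha^*=1$ and $p<1$.

Take $J$ and $q$ as in (4.2). As in the proof of Theorem 3.1, $\mathcal M_q(1)$ has real eigenvalues of different moduli. Let $z$ be the dominant one, and fix $w=(1-z)/(1+z)$. By optimality, $z$ lies in the closed interval between the eigenvalues of $\mathcal M_q(\alpha)$ for all $\alpha$ near $1$. Thus $F(\alpha,w)\le0$ near $1$, with equality at $1$, and so

$$F(\alpha,w)=w^2(\alpha-1)^2(\alpha-u)(\alpha-v),\qquad u\le1\le v.$$

With $b=u+v$ and $d=uv$, comparison of coefficients gives

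$$\tau=w(b+2),\qquad p+q^2=w^2(1+2b+d),\qquad \tau q^2=w(b+2d),\qquad pq^2=d.\tag{5.1}$$

In particular $u>0$, and

$$q^2=\frac{b+2d}{b+2},\qquad p=\frac{d(b+2)}{b+2d}.$$

Now $p<1$ forces $d<1$, hence $q<1$. By the choice of $q$, the interval $J$ lies to the right of both $\sqrt p$ and $\sqrt{q_1q_k}$. Therefore $\rho=\rho_q$ and $t_q>0$ on $[1,\infty)$, and $z=\rho(1)$.

At $\alpha=v$, one eigenvalue is again $z$. The other, $z'$, satisfies $z'\ge z$, since otherwise Lemma 5.2 would contradict optimality. The two roots of the quadratic $F(v,\cdot)$ therefore have product at most $w^2$. By (5.1) this reads $(1+2b+d)v^2\le v^4+d$, or equivalently

$$2b\le(v-u)(v-1/v).$$

Since $d<1$, we have $u<v$ and $v<\sqrt{v/u}$. Hence $v-1/v<(v-u)/\sqrt d$, and

$$2b\sqrt d<(v-u)^2=b^2-4d.$$

So $y=\sqrt d/b$ satisfies $4y^2+2y<1$, that is, $y<(\sqrt5-1)/4$.

Finally, (5.1) gives

$$\frac{\tau^2}p=\frac{(b+2)^2+(b+2d)^2/d}{1+2b+d}=4+\frac{b^2(1+d)}{d(1+2b+d)}.$$

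Since $\tau^2/p=\kappa+\kappa^{-1}+2$, we obtain

$$\frac1{\kappa+\kappa^{-1}-2}=y^2+\frac{2\sqrt d}{1+d}\,y\le y^2+y<\frac{1+\sqrt5}8.$$

Thus $\kappa+\kappa^{-1}>2\sqrt5$, which means $\kappa>2+\sqrt5$. $\square$

*Proof of Theorem 5.1(b).* Scale so that $p=1$. For every $q$ the trace vanishes at $\alpha=1$, so

$$\rho_q(1)=z_0:=\sqrt{\frac{\tau-2}{\tau+2}}=\frac{\lambda_1-1}{\lambda_1+1}.$$

First let $q=1$. The value $z_0$ corresponds to $w=\lambda_2$, and

$$F(\alpha,\lambda_2)=\lambda_2^2(\alpha-1)^2\left(\alpha^2-(\kappa-1)\alpha+1\right).$$

If $\alpha\ne1$ and $\alpha+1/\alpha<\kappa-1$, this is negative, so $\rho_q(\alpha)>z_0$. The hypothesis $\kappa>2+\sqrt5$ is equivalent to $\kappa-1>\tau^2/2$. So if $\alpha+1/\alpha\ge\kappa-1$, then (3.1) gives $\rho_q^2\ge\psi>z_0^2$. Thus $\alpha=1$ is the unique minimizer when $q=1$.

For every $q$, the minimizers of $\rho_q$ lie in the fixed compact set $\{\alpha>0:|\psi(\alpha)|\le z_0^2\}$. By joint continuity in $(\alpha,q)$, they all tend to $1$ as $q\to1$. At $\alpha=q=1$ we have $t_q=0\ne\psi$. Hence for $q$ near $1$, no minimizer satisfies (2.3) or (2.4).

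It remains to exclude the roots $1$ and $q$ of (2.2) when $1<q<\lambda_1$. At $\alpha=q$ the eigenvalues are $\pm z$, where

$$0<z=\sqrt{-\psi(q)}<\sqrt{-\psi(1)}=z_0.$$

So $1$ is not optimal. For the corresponding $w$ we have $F(q,w)=0$, and the right side of (3.4) at $\alpha=q$ equals $2w^2q^2(q^2-1)>0$. Thus $F$ and $t_q$ are both positive immediately to the right of $q$. By Lemma 5.2, $q$ is not optimal either. $\square$
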